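# Combining Combination Properties: Decidability and Axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possible Boolean combinations of eight properties used in Nelson–Oppen, polite and shiny theory combination are known. We add five properties: decidability, finite axiomatizability, recursive axiomatizability, gentleness, and computability of finite spectra. We determine all possible combinations of the thirteen, taken with respect to all sorts. We do so for every finite number of sorts, and separately for the classes of empty, finite non-empty, and infinite computable signatures. Over finite non-empty signatures the answer is a list of Horn implications, and every possible combination is assembled from seventeen basic theories. In particular, over such signatures with at least two sorts, exactly 32 of the 54 possible combinations of the original eight properties have a finitely axiomatizable example.

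## 1 Introduction

*Quisani comes in carrying a large table. (The character is Gurevich's, and the dialogue format follows [TZ24].)*

**Quisani:** I thought this table was finished.

**Author:** For eight properties it is. Toledo and Zohar [TZ24], building on [TZB23a, TZB23b], settled every combination except three families, the unicorns. The first family was ruled out in [PTZB24]. Then [PTZ25] ruled out the third and found examples of the second.

**Q:** What is missing, then?

**A:** Many of the examples are defined from non-computable functions. The table does not tell you what can happen in a theory whose axioms you can write down. The conclusion of [TZ24] proposes adding decidability and finite axiomatizability. We add both, and recursive axiomatizability too. We also add gentleness [F09] and its partner in combination, computable finite spectra [TPZ25].

**Q:** Haven't those two been studied?

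**A:** They have, for decidable one-sorted theories, in work on which classes of theories can be combined [PTZ26, TPZ26, TZ26]. And [PTZ25] compares decidability with shininess and strong politeness. These papers give individual implications and separations. Here we decide every combination.

**Q:** There are 8,192 of them for each kind of signature. Must I read hundreds of examples?

**A:** No. We use a sum of theories that has a property exactly when all its summands do. Over finite non-empty signatures, seventeen summands suffice. Infinite signatures allow six more combinations. Empty signatures need their own argument, and there two sorts behave differently from three.

**Q:** Then give me the definitions in Section 2, your tools in Section 3, and the theorem in Section 4. I would like the impossible cases in Section 5 and the possible ones in Section 6. Save what you do not know for Section 7.

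## 2 Preliminaries

### 2.1 First-Order Many-Sorted Logic

A signature has $k\ge1$ sorts $\sigma_1,\dots,\sigma_k$ and a finite or computable set of symbols with computable arities. Nullary predicates are allowed. A signature is *empty* if its only symbols are equalities. A theory $T$ is the class of models of a set of sentences.

"Formula" means quantifier-free formula, and a *cube* is a conjunction of literals. "Satisfiable" and "model" refer to the theory at hand. We assume that formulas contain a variable of each sort, and that translations of formulas lose no variables of the target signature. Both can be arranged by conjoining equations $x=x$.

Let $\mathbb N_\omega=\{1,2,\dots,\omega\}$ and $\Omega=\mathbb N_\omega^k$, ordered coordinatewise, with greatest point $\bar\omega$. We write ${\uparrow}X$, ${\downarrow}X$ and $\min X$ for the upward closure, the downward closure and the minimal points of $X$. By Dickson's lemma $\min X$ is finite, and every point of $X$ lies above a point of $\min X$. A point is *finite* if all its coordinates are.

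The product of the order topologies makes $\Omega$ compact. Its clopen sets are the Boolean combinations of conditions $x_i\ge m$ with $m$ finite, and algorithms handle them in this form.

The *size* of a structure is the point of $\Omega$ that lists its cardinalities, with every infinite cardinal recorded as $\omega$. Having size in a given clopen set is expressed by a sentence, and having size in a closed set by a set of sentences. The *spectrum* $\mathrm{Spec}(\varphi)$ is the set of sizes of models of $\varphi$. It is closed by the compactness theorem. By Löwenheim–Skolem, each of its points is the size of a countable model of $\varphi$.

For a finite point $n$, the cube $d_n$ uses fresh variables to name $n_i$ distinct elements of each sort $\sigma_i$. An *arrangement* $\delta$ of a finite set of variables is the cube of equalities and disequalities that describes a sort-respecting equivalence relation on the set. The point $|\delta|$ counts its classes in each sort.

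### 2.2 Theory Combination Properties

All properties are taken with respect to all sorts. The first eight are those of [TZ24].

- **SI** (stably infinite): every non-empty spectrum contains $\bar\omega$.
- **SM** (smooth): a formula with a model has models of all coordinatewise larger tuples of cardinals.
- **FW** (finitely witnessable): from $\varphi$ one can compute a formula $wit(\varphi)$ with two properties. First, $\varphi$ is equivalent to $\exists\bar y\,wit(\varphi)$, where $\bar y$ lists the new variables. Second, if $wit(\varphi)$ is satisfiable, it has a model in which every element is the value of one of its variables.
- **SW** (strongly finitely witnessable): moreover, the second property holds for $wit(\varphi)\wedge\delta$, for every arrangement $\delta$.
- **CV** (convex): a cube that implies a non-empty disjunction of equalities between variables implies one of them.
- **FM** (finite model property): every non-empty spectrum has a finite point.
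- **SF** (stably finite): all minimal points of spectra are finite.
- **CF** (computable minimal model function): a total computable function $\mu$ maps formulas to finite subsets of $\Omega$, and $\mu(\varphi)=\min\mathrm{Spec}(\varphi)$ whenever $\varphi$ is satisfiable.

We add the following five.

- **DE** (decidable): satisfiability of formulas is decidable.
- **FA**: the theory has a finite axiomatization.
- **RA**: the theory has a computably enumerable (c.e.) axiomatization.
- **CFS** (computable finite spectra): one can decide whether $n\in\mathrm{Spec}(\varphi)$, for finite $n$.
- **GE** (gentle): $\mathrm{Spec}(\varphi)$ is clopen and can be computed from $\varphi$.

For $k=1$ the last two are the usual notions [F09, TPZ25]. For $k>1$ they are the extensions we adopt. The *profile* of a theory is the set of those of the thirteen properties that it has.

## 3 On Spectra

**Lemma 1.** FW holds iff there is a computable $b$ such that every satisfiable $\varphi$ has a model with at most $b(\varphi)$ elements in each sort.

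*Proof.* Given $wit$, count the variables of $wit(\varphi)$. Given $b$, conjoin to $\varphi$ trivial equations on $b(\varphi)$ fresh variables of each sort. ∎

Call $\psi$ *tight* if $|\delta|\in\mathrm{Spec}(\psi\wedge\delta)$ whenever $\delta$ arranges a set containing the variables of $\psi$ and $\psi\wedge\delta$ is satisfiable. A disjunction of tight formulas is tight. A *cover* of $\varphi$ is a tight $\psi$ such that $\varphi$ is equivalent to $\exists\bar y\,\psi$, where $\bar y$ lists the new variables.

**Lemma 2.** SW holds iff a cover of $\varphi$ can be computed from $\varphi$. If $\psi$ covers $\varphi$, then $\mathrm{Spec}(\varphi)$ is the union of the sets $S_\delta=\mathrm{Spec}(\psi\wedge\delta)$ over the arrangements $\delta$ of the variables of $\psi$, and
$$S_\delta={\uparrow}|\delta|\cap{\downarrow}S_\delta .$$

*Proof.* A strong witness is a cover. Conversely, suppose that $\psi\wedge\delta$ has a model. Extend $\delta$ to the variables of $\psi$ as that model dictates, and apply tightness.

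The claim about the union is immediate, as is the inclusion $\subseteq$. Let $|\delta|\le x\le y\in S_\delta$. If $x$ is finite, add fresh variables in new classes to obtain $\delta'$ with $|\delta'|=x$. A model of $\psi\wedge\delta$ of size $y$ has room for them, so tightness gives $x\in S_\delta$. Any other $x$ is a limit of such finite points, and $S_\delta$ is closed. ∎

The next lemma uses the pigeonhole argument of [BDS02].

**Lemma 3.** In a convex theory, the spectrum of a satisfiable cube $\gamma$ has a greatest point, whose coordinates lie in $\{1,\omega\}$. Under DE this point is computable from $\gamma$.

*Proof.* Let $J$ be the set of sorts for which $\gamma\wedge u\ne v$ is satisfiable, with $u,v$ fresh of that sort. The other sorts are singletons in every model of $\gamma$. Take $m$ fresh variables of each sort in $J$. The cube implies no equality between two of them, so by convexity one model of $\gamma$ makes them all distinct. Now let $m$ grow, and use that spectra are closed. ∎

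A theory is *ample* if it has a model of size $\bar\omega$. The disjunction in the next proof comes from [PTZ25, Theorem 4], which derives DE from SI, SF and CF.

**Lemma 4.** Suppose that CF holds and that $\sigma_i$ is infinite in some model.

1. Given $\varphi$ and $x\in\Omega$ with $x_i$ finite, one can decide whether $\mathrm{Spec}(\varphi)$ meets ${\downarrow}x$.
2. CFS holds, and FM implies DE.
3. If the theory is ample, then $\mu^*(\varphi)=\min(\mathrm{Spec}(\varphi)\cup\{\bar\omega\})$ is computable.

*Proof.* (1) Let $\theta$ name $x_i+1$ distinct elements of sort $\sigma_i$. Then $\varphi\vee\theta$ is satisfiable, and its spectrum agrees with that of $\varphi$ on ${\downarrow}x$. Test whether $\mu(\varphi\vee\theta)$ meets ${\downarrow}x$.

(2) A finite $n$ lies in $\mathrm{Spec}(\varphi)$ iff $\mathrm{Spec}(\varphi\wedge d_n)$ meets ${\downarrow}n$. Under FM, $\varphi$ is satisfiable iff some finite $x\in\mu(\varphi)$ passes the test in (1).

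(3) The test now applies to every $x\neq\bar\omega$. If some such $x\in\mu(\varphi)$ passes it, then $\varphi$ is satisfiable and we return $\mu(\varphi)$. Otherwise $\mathrm{Spec}(\varphi)\subseteq\{\bar\omega\}$, and we return $\{\bar\omega\}$. ∎

## 4 The Main Theorem

**Q:** How do I check whether a combination is possible?

**A:** Test it against Table 1. The properties on the left of an arrow jointly imply each property on the right.

| Rule | Implications |
|---|---|
| R1 | SM ⇒ SI |
| R2 | SW ⇒ FW, SF;  FW ⇒ FM;  SF ⇒ FM |
| R3 | SI + SW ⇒ SM |
| R4 | DE + SW ⇒ CF |
| R5 | SM + SF + CF ⇒ SW, GE |
| R6 | GE ⇒ SF, CF, DE |
| R7 | CFS + FW ⇒ DE;  CFS + DE + FM ⇒ FW |
| R8 | CV + SW + DE ⇒ GE |
| R9 | FA ⇒ RA, CFS |
| R10 | RA + CFS + FM ⇒ DE |
| R11 | RA + CFS + SF ⇒ CF |
| R12 (only $k=1$) | FM ⇒ SF;  CFS + FW ⇒ CF |
| R13 | CF ⇒ CFS;  CF + FM ⇒ DE |
| E1 | DE holds;  SI ⇒ CV;  SM ⇒ CF;  CF ⇒ RA;  SW ⇒ FA;  FA ⇔ GE |
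| E2 (only $k=1$) | CFS ⇒ CF;  ¬FM ⇒ CF;  ¬SI ⇒ FA;  ¬SI + CV ⇒ SW |
| E3 (only $k=2$) | ¬SI + CFS ⇒ CF;  ¬SI + CV + FM ⇒ SF;  ¬SI + CV + ¬FM ⇒ CF |

*Table 1. The rules.*

A set of properties is *admissible* for $k$ if it satisfies R1–R13. The six *exceptional* sets are
$$\{\mathrm{FW,FM,SF,CF}\}\cup X\cup Y,\qquad X\in\{\emptyset,\{\mathrm{SW}\},\{\mathrm{SW,CV}\}\},\quad Y\subseteq\{\mathrm{RA}\}.$$

**Theorem 1.** Let $k\ge1$, and let $P$ be a subset of the thirteen properties. Then $P$ is the profile of a $k$-sorted theory

1. over some finite non-empty signature iff $P$ is admissible;
2. over some infinite computable signature iff $P$ is admissible or exceptional;
3. over the empty signature iff $P$ is admissible and satisfies E1–E3.

The numbers of possible profiles are as follows.

| Signatures | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| empty | 12 | 45 | 62 |
| finite non-empty | 197 | 293 | 293 |
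| infinite | 203 | 299 | 299 |

Forgetting the five new properties recovers the classification of [TZ24], as completed in [PTZB24, PTZ25]. Keeping them shows which of its entries have simple examples.

**Corollary 1.** Over finite non-empty signatures, a possible combination of the original eight properties

- always has a recursively axiomatizable example;
- has a decidable example iff it satisfies SW ⇒ CF;
- has a finitely axiomatizable example iff it satisfies FM ⇒ FW and SF ⇒ CF.

The last condition leaves 20 of the 36 combinations for $k=1$, and 32 of the 54 for $k\ge2$.

*Proof.* The conditions are necessary by R4, R7 and R9–R11. If FM ⇒ FW and SF ⇒ CF hold, add DE, CFS, RA and FA to the combination, and add GE if SF holds. Otherwise CF fails, since CF and FM give FW by R13 and R7. In that case add RA, and add DE unless SW holds. Either way the resulting set is admissible. The numbers follow from the case division in Section 6.3. ∎

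## 5 Proof of Theorem 1: The Impossible Cases

The inconsistent theory has all thirteen properties, so we consider only consistent theories.

### 5.1 General Signatures

Rules R1, R2 and R4, the conclusion SW in R5, and the first half of R12 are known [TZB23a, TZB23b, CR18, PTZ25]. For one sort, R6 and the rest of R5 are in [TZ25, PTZ26]. We include the short proofs. Rule R3 is [PTZB24, Theorem 2]: over a countable signature, a stably infinite and strongly finitely witnessable theory is smooth.

**Theorem 2.** Every profile satisfies R1–R12.

*Proof.* *R1, R2, R4.* By Lemma 2, $\min\mathrm{Spec}(\varphi)=\min\{|\delta|:S_\delta\ne\emptyset\}$. This gives SW ⇒ SF and R4. The rest follows from the definitions.

*R5.* Lemma 4 gives DE. Each spectrum is ${\uparrow}\min\mathrm{Spec}(\varphi)$, and its minimal points are finite and computable. This gives GE.

For SW, let $\delta$ arrange the variables of $\varphi$, and let $m\in\min\mathrm{Spec}(\varphi\wedge\delta)$. We claim that $\varphi\wedge\delta\wedge d_m$ is tight. An arrangement $\delta'$ that includes its variables and is consistent with it has $|\delta'|\ge m$. By smoothness $\varphi\wedge\delta$ has a model of size $|\delta'|$, and the variables outside $\varphi$ can be reassigned there to satisfy $\delta'$. The disjunction of these formulas, over all $\delta$ and $m$, is a computable cover.

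*R6.* If a clopen set is described using bounds at most $m$, then replacing each $x_i$ by $\min(x_i,m)$ preserves membership. So its minimal points lie in $[1,m]^k$ and can be listed.

*R7.* Under CFS and FW, test all sizes below the bound of Lemma 1. Under CFS, DE and FM, obtain such a bound for a satisfiable formula by searching for a finite point of its spectrum.

*R8.* Write $\psi\wedge\delta$ from Lemma 2 as a disjunction of cubes, and discard the unsatisfiable ones. Lemma 3 computes the greatest point $y_\gamma$ of the spectrum of each remaining cube $\gamma$. By Lemma 2, $S_\delta$ is the union of the intervals $[\,|\delta|,y_\gamma]$, and these are clopen.

*R9.* Only finitely many symbols occur in the axioms and in $\varphi$. Try all their interpretations on domains of size $n$.

*R10.* This is McKinsey's argument [M43]. The unsatisfiable formulas are c.e. by RA and the completeness theorem. The satisfiable ones are c.e. by CFS and FM.

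*R11.* We search for a finite basis, in the spirit of [VJ85]. Search simultaneously for

- a finite set $X$ of finite points of $\mathrm{Spec}(\varphi)$, and
- a proof from the axioms that $\varphi$ implies "the size lies in ${\uparrow}X$".

The search is effective by CFS and RA. It ends, because $X=\min\mathrm{Spec}(\varphi)$ qualifies by SF and the completeness theorem. Any $X$ that it finds satisfies $\min X=\min\mathrm{Spec}(\varphi)$.

*R12.* With one sort, a spectrum with a finite point has a finite least point. Under CFS and FW it is found by testing the sizes up to $b(\varphi)$. ∎

**Theorem 3.** If a profile violates R13, then the signature is infinite and the profile is exceptional.

*Proof.* The theory has CF, so by Lemma 4 no model has an infinite sort. The sizes of its models form a compact set of isolated points, which is finite. Over a finite signature there would be finitely many models up to isomorphism, giving DE and CFS. So the signature is infinite.

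Bounded sizes give FW, FM and SF, and exclude SI and SM. Suppose that DE held. Then CFS would hold too, since $n\in\mathrm{Spec}(\varphi)$ iff $\varphi\wedge d_n$ is satisfiable and $n\in\mu(\varphi\wedge d_n)$. Thus R13 would not be violated. So DE fails, and with it GE, CFS and FA, by R6, R7 and R9.

Finally, under CV, Lemma 3 shows that every sort is a singleton in every model. Every formula is then tight, so SW holds. ∎

### 5.2 Empty Signatures

Over the empty signature, structures of the same size are elementarily equivalent. We therefore identify a theory with its set $C$ of sizes, which may be any non-empty closed subset of $\Omega$. Each spectrum is a finite union of sets $C\cap{\uparrow}n=\mathrm{Spec}(d_n)$, where the finite points $n$ are computed from the formula by inspecting arrangements.

**Lemma 5.** The following hold for such a theory $C$.

1. DE holds, and ${\downarrow}C$ is clopen.
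2. SI holds iff $\bar\omega\in C$. SM holds iff $C={\uparrow}C$. CV holds iff $C$ has a greatest point with coordinates in $\{1,\omega\}$.
3. It suffices to check FM, FW, CFS and CF on the formulas $d_n$. SF holds iff the finite points of $C$ are dense in $C$.
4. FA holds iff GE holds iff $C$ is clopen.
5. SW holds iff $C$ is clopen and $C={\uparrow}C\cap{\downarrow}C$.
6. RA holds iff the family of clopen sets disjoint from $C$ is c.e. Under CF this family is decidable.

*Proof.* (1) Let $Z$ be the set of finite $n$ with $C\cap{\uparrow}n=\emptyset$. It is determined by the finite set $\min Z$, which gives DE, as in [PTZ25, Lemma 1]. By compactness, the complement of ${\downarrow}C$ is ${\uparrow}\min Z$.

(2) Only convexity needs an argument, and one direction is Lemma 3. For the other, let $y$ be the greatest point. Any satisfiable cube has a model of size $y$ in which variables of the infinite sorts coincide only when the equalities of the cube force it. This model refutes all non-implied equalities at once.

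(3) The first claim follows from the form of spectra and from DE. SF says that $[n,x]$ contains a finite point of $C$ whenever $n$ is finite and $n\le x\in C$. These intervals form a neighbourhood base at $x$.

(4) A clopen $C$ gives FA and GE. Under GE, $C$ is clopen because it is a spectrum. Under FA, the complement of $C$ is axiomatized by a negation, so it is closed too.

(5) Let $\psi$ cover a tautology. If $S_\delta\neq\emptyset$, then $\delta$ logically implies $\psi$, so $S_\delta=C\cap{\uparrow}|\delta|$. By Lemma 2 this set equals ${\uparrow}|\delta|\cap{\downarrow}C$. Hence $C$ is the intersection of a clopen upward closed set with the clopen set ${\downarrow}C$, which gives both conditions.

Conversely, under these conditions the points of $\min C$ are finite, and $\bigvee_{n\in\min C}(\varphi\wedge d_n)$ covers $\varphi$. Indeed, for any consistent arrangement $\delta$ that includes its variables, $|\delta|$ lies between two points of $C$.

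(6) The first claim follows from the completeness theorem. For the second, every clopen set is effectively a finite union of boxes
$$B=\{x\ge n: x_i=n_i\text{ for }i\in I\},\qquad n\text{ finite}.$$
Such a box meets $C$ iff $d_n$ is satisfiable and $\mu(d_n)$ meets $B$. ∎

By Lemma 5, the theories $C$, $C\times\{1\}$ and $C\times\{2\}$ agree on the ten properties other than SI, SM and CV. We call this part of the profile the *reduced profile*.

The rules among E1–E3 that mention only the original eight properties are known from [TZB23a, TZ24].

**Theorem 4.** Over the empty signature, every profile satisfies E1–E3.

*Proof.* For E1, only SM ⇒ CF is not contained in Lemma 5. If $C={\uparrow}\min C$, the minimal points of $C\cap{\uparrow}n$ are the minimal ones among the coordinatewise maxima of $n$ with the points of the fixed finite set $\min C$.

A *line* is obtained by fixing all coordinates but one at finite values. We claim that CFS implies CF when $C$ lies in finitely many lines. It suffices to compute the least point of $C\cap L\cap{\uparrow}n$, if there is one, for each of these lines $L$. If $C\cap L$ is finite, store it in the algorithm. If it is infinite, compare $n$ with the fixed coordinates, and then search along $L$ using CFS.

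For $k=1$ the claim gives CFS ⇒ CF. If FM fails, then $C$ is finite, so CFS and CF hold. If SI fails, then $C$ is a finite set of integers, so it is clopen. If CV holds as well, then $C=\{1\}$. This proves E2.

For $k=2$ without SI, some neighbourhood ${\uparrow}(m,m)$ of $\bar\omega$ misses $C$, so the claim applies. If CV holds as well, then $C=C'\times\{1\}$ up to the order of the sorts. The remaining rules of E3 follow from R12 and E2 for $C'$. ∎

## 6 Proof of Theorem 1: The Possible Cases

### 6.1 Theory Operators

In this section every function symbol has an arity $\sigma^m\to\sigma$ with $m\ge1$. Signatures are finite unless we say otherwise.

Let $X$ be a set of elements of a structure $\mathcal A$ that meets every sort. The *restriction* $\mathcal A|X$ has domain $X$ and the restricted predicates. It keeps a value $f(a_1,\dots,a_m)$ if that value lies in $X$, and replaces it by $a_1$ otherwise.

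Let $\ell(\varphi)$ be the number of subterms of $\varphi$. Put $\varphi^\flat=\varphi\wedge\bigwedge_t y_t=t$, with a fresh variable $y_t$ for each subterm $t$. A theory is *transparent* if every logically satisfiable formula is satisfiable in it. The *free* theory is the one with no axioms.

**Lemma 6.**

1. A theory closed under finite restrictions has SW.
2. A theory with the same satisfiable formulas as a universal Horn theory has CV.
3. A transparent theory has SI, CV and DE.
4. FA and SF together imply RA, CFS, FM, DE, FW and CF.
5. The free theory has all thirteen properties.

*Proof.* (1) Restricting a model of $\varphi^\flat\wedge\delta$ to the values of the variables preserves that formula. So $\varphi^\flat$ covers $\varphi$.

(2) Convexity depends only on which formulas are satisfiable. For a Horn theory, take the product of models of the cube that refute the equalities one at a time.

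(3) CV follows from (2), and logical satisfiability of formulas is decidable. If $\varphi$ is satisfiable, so is every $\varphi\wedge d_n$, and hence $\bar\omega\in\mathrm{Spec}(\varphi)$.

(4) Use R2, R7 and R9–R11.

(5) The free theory has FA and SM. Apply (1)–(4), R2 and R5. ∎

Our main operator switches between theories with mutually exclusive nullary predicates. Such predicates also appear in the test theories of [PTZ26].

**Theorem 5 (Sums).** Let $T_1,\dots,T_r$ be ample theories with the same sorts, where $r\ge1$. Some theory over a finite non-empty signature with these sorts has as its profile the intersection of their profiles.

*Proof.* Let $\Sigma_j$ be the signature of $T_j$, and let $T_0$ be the free theory over $\Sigma_0=\bigcup_j\Sigma_j$. Add new nullary predicates $q_1,\dots,q_r$, and let $q_0$ abbreviate "none of them holds". The axioms say that at most one of them holds. For $j\geq 1$, they also say that if $q_j$ holds, then:

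- every axiom of $T_j$ holds;
- the predicates of $\Sigma_0\setminus\Sigma_j$ are empty, and the functions of $\Sigma_0\setminus\Sigma_j$ are first projections.

For $0\le j\le r$, the models of $q_j$ correspond bijectively to the models of $T_j$, with the same domains. Substituting the prescribed meanings of the other symbols translates any formula or sentence $\varphi$ into one, $\varphi^j$, over $\Sigma_j$. Thus
$$\mathrm{Spec}(\varphi)=\bigcup_{j=0}^r\mathrm{Spec}_{T_j}(\varphi^j),\qquad \mathrm{Spec}(q_j\wedge\psi)=\mathrm{Spec}_{T_j}(\psi)\ \text{ for }\psi\text{ over }\Sigma_j .$$
Since $T_0$ has every property, it suffices to show that the sum has a property iff all of $T_0,\dots,T_r$ have it.

For SI, SM, FM, SF, DE, CFS and GE this follows from the correspondence and the two equations. For FW, use Lemma 1 as well.

*CF.* The property passes to the summands by the second equation. Conversely, Lemma 4 makes $\min\bigcup_j\mu^*_{T_j}(\varphi^j)$ computable, and this set is $\min\mathrm{Spec}(\varphi)$ when $\varphi$ is satisfiable.

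*FA and RA.* Finite or c.e. axiomatizations of the summands give one of the sum. Conversely, translating an axiomatization of the sum by $\alpha\mapsto\alpha^j$ axiomatizes $T_j$.

*SW.* If $\psi_j$ covers $\varphi^j$ in $T_j$, then $\bigvee_j(q_j\wedge\psi_j)$ covers $\varphi$. Conversely, a cover $\chi$ of $q_j\wedge\psi$ implies $q_j$, so $\chi^j$ covers $\psi$ in $T_j$.

*CV.* The property passes to $T_j$ because $q_j$ is a cube. Conversely, let a cube $\gamma$ imply a disjunction of equalities. If $\gamma$ contains a positive literal $q_j$ with $j\ge1$, apply convexity of $T_j$ to $\gamma^j$. Otherwise $\gamma$ logically implies $\gamma^0$, and $\gamma^0$ implies the disjunction in $T_0$. Since $T_0$ is convex and has no axioms, $\gamma^0$ logically implies one of the equalities. ∎

Adding a sort is an operator of [TZB23a, TZ24]. We need it for more properties and more signatures.

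**Lemma 7.** Adding infinitely many unconstrained nullary predicates preserves the profile. Adding an unconstrained sort preserves it as well, provided that the theory is decidable or lacks CF.

*Proof.* Let $\varepsilon$ range over the truth assignments to the new predicates in $\varphi$, or over the arrangements of its variables of the new sort. Let $\varphi_\varepsilon$ result from replacing the new atoms by their values under $\varepsilon$. A model of $\varphi$ consists of a model of some $\varphi_\varepsilon$ together with an independent realization of $\varepsilon$. The new spectrum is, respectively,
$$\mathrm{Spec}_T\Big(\bigvee_\varepsilon\varphi_\varepsilon\Big)\qquad\text{or}\qquad\bigcup_\varepsilon\mathrm{Spec}_T(\varphi_\varepsilon)\times[\,|\varepsilon|,\omega].$$
This gives both directions for SI, SM, FM, SF, FW, DE, CFS and GE. It also gives both directions for CF. To pass CF to the theory with a new sort, we use DE to discard the empty members of the union.

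Covers $\psi_\varepsilon$ of the formulas $\varphi_\varepsilon$ give the cover $\bigvee_\varepsilon(\varepsilon\wedge\psi_\varepsilon)$ of $\varphi$. A cover $\chi$ of an old formula in the new theory gives its cover $\bigvee_\varepsilon\chi_\varepsilon$ in $T$.

A cube splits into an old part and an independent new part, and the free theory of the new part is convex. This handles CV. Finally, the axioms are unchanged, and any new axiomatization translates back by making the new predicates false or the new sort a singleton. ∎

For a one-sorted theory $T$, let $T^\vee$ be the two-sorted theory with the axioms "$\alpha$, or $\sigma_2$ has at least two elements", for the axioms $\alpha$ of $T$.

**Lemma 8.** If $T$ is smooth, then $T^\vee$ has SI, SM, CV, DE, FW and FM, and it inherits CFS and FA from $T$. It has SF iff $T$ has FM. It has CF iff $T$ has both DE and CF.

*Proof.* Let $\varphi_1$ result from making all equalities of sort $\sigma_2$ true. Then
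$$\mathrm{Spec}_{T^\vee}(\varphi)=(\mathrm{Spec}_T(\varphi_1)\times\{1\})\ \cup\ \{x\in\mathrm{Spec}_{\rm free}(\varphi):x_2\ge2\}.$$
The second set gives transparency and FW. To enlarge a model, use smoothness of $T$ if $\sigma_2$ is to remain a singleton, and smoothness of the free theory otherwise. The claims on CFS and SF follow from the equation, as does CF when $T$ has DE and CF. The claim on FA is clear.

Conversely, suppose that $T^\vee$ has CF, and let $\varphi$ be a logically satisfiable one-sorted formula. Then $\mu(\varphi)$ contains a point $(m,1)$ iff $\varphi$ is $T$-satisfiable, and in that case $m$ is its least size in $T$. So $T$ has DE and CF. ∎

### 6.2 Seventeen Theories

Fix an undecidable c.e. set $K$ of primes. Fix a deterministic Turing machine with a one-way infinite tape that halts on input $1^n$ iff $n\in K$. Let $t_n\in\mathbb N_\omega$ be its running time on that input.

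Let $s$ be a unary function symbol. For a prime $p$, the cube $cyc_p$ is $s^p(x)=x\wedge s(x)\ne x$. Given closed sets $C_p\subseteq\mathbb N_\omega$, the theory $T[C]$ says, for every prime $p$:

> if $s$ has a cycle of length $p$, then the size lies in $C_p$.

Prime cycles were used for a similar purpose in [PTZ25], and size bounds from running times in [BGNRZ06].

Let $\iota$ say that every element has at least two $s$-preimages. It has no finite models. Every structure extends to a model of $\iota$ without new cycles, by attaching infinite binary trees of preimages.

Let $as$ say that a binary function is associative. Any set $Z$ can be adjoined to a semigroup, by letting a product that involves elements of $Z$ equal the leftmost of them. We use two classical results. It is undecidable whether finitely many equations between words imply another in all semigroups [P47], and also whether they do so in all finite semigroups [G66].

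Put $N=\{\mathrm{FM,SF,FW,SW,GE}\}$ and $M=\{\mathrm{CF,GE,FA}\}$.

| Theory | Axioms | Properties that fail |
|---|---|---|
| $T_1$ | at most two elements satisfy a predicate $Q$ | CV |
| $T_2$ | $\iota\to\neg\exists x\,cyc_p$, for all primes $p$ | FA |
| $T_3$ | $\iota\to\neg\exists x\,cyc_p$, for all primes $p\notin K$ | FA, RA |
| $T_4$ | $q\to\forall x\forall y\,(x=y)$, with $q$ nullary | SI, SM |
| $T_5$ | see Lemma 9 | SI, SM, CV, GE |
| $T_6$ | the size is not 2 | SM, SW |
| $T_7$ | $\forall x\,(s(s(x))=x\wedge s(x)\ne x)$ | SM, SW, GE |
| $T_8$ | $\iota$ | $N$ |
| $T_9$ | $\iota\wedge as$ | $N$, DE |
| $T_{10}$ | $\iota\vee as$ | $N$, CF |
| $T_{11}$ | $T[C]$: $C_p=\emptyset$ if $p\in K$, else $\mathbb N_\omega$ | $M$, CFS, DE |
| $T_{12}$ | $T[C]$: $C_p=[p+1,\omega]$ if $p\in K$, else $\mathbb N_\omega$ | $M$, CFS, SW |
| $T_{13}$ | $T[C]$: $C_p=[t_p,\omega]$ if $p\in K$, else $\mathbb N_\omega$ | $M$, CFS, SW, FW |
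| $T_{14}$ | $T[C]$: $C_p=[t_p,\omega]$ if $p\in K$, else $\emptyset$ | $M$, RA, DE, SW, FW |
| $T_{15}$ | $T_8^\vee$ | SF, SW, GE |
| $T_{16}$ | $T_{10}^\vee$ | SF, SW, GE, CF |
| $T_{17}$ | $T_{14}^\vee$ | $M$, RA, SW |

*Table 2. The basic theories. The first fourteen have one sort and the last three have two.*

The hardest entry is $T_5$. Its axioms describe a computation, but formulas must be unable to inspect that computation, so that models can be shrunk. We combine computation tables in the style of [T50] with the hiding device of Marker [M89].

**Lemma 9.** There is an ample one-sorted theory $T_5$ with FA and SW but without GE.

*Proof.* Let $U=T[C]$ with $C_p=[1,t_p]$. Restriction creates no cycles of length greater than one, so $U$ is closed under finite restrictions.

*Step 1: a single sentence.* We construct a sentence $\chi$, over $s$ and finitely many auxiliary predicates, such that:

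- (a) the $s$-reduct of every model of $\chi$ is a model of $U$;
- (b) every finite model of $U$ expands to a model of $\chi$.

The sentence says that (i) or (ii) holds for each element $x$. Every auxiliary predicate takes $x$ as an extra argument.

(i) The set $Y$ contains $s(x)$, is closed under $s$, and omits $x$.

(ii) All of the following hold.

- The relation $<$ is a linear order with least element $x$, in which every non-maximal element has an immediate successor.
- The set $Y$ contains $x$. If $y\in Y$ and $s(y)\ne x$, then $s(y)$ is in $Y$ and is the successor of $y$. If $y\in Y$ and $s(y)=x$, then $y$ is the greatest element of $Y$.
- Each pair (time, cell) of elements carries exactly one label, consisting of a tape symbol and possibly a machine state. The first row has 1 on $Y$, blanks elsewhere, and the initial state on the first cell only. Each successor row follows from the previous row by the local transition rule, a missing right neighbour being read as a blank without a state. No label contains a halting state.

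If $x$ is on no cycle, the forward orbit of $s(x)$ satisfies (i). Suppose that $x$ is on a cycle of length $n$. Then (i) is impossible, and (ii) forces $Y$ to consist of the first $n$ elements of the order. An order that starts with the cycle can always be chosen on a finite domain.

On a domain of finite size $m$, the table must list configurations $0,\dots,m-1$ on input $1^n$. These fit in $m$ cells, so the table exists iff $m\le t_n$. On an infinite domain, the order has an initial segment of type $\omega$, which carries the whole computation, so $t_n=\omega$. Since $t_n=\omega$ for every non-prime $n$, this proves (a) and (b).

*Step 2: hiding.* In $\chi$, replace every auxiliary atom $R(\bar x)$ by $\exists z\forall w\,R'(\bar x,z,w)$. The resulting sentence axiomatizes $T_5$, over $s$ and the predicates $R'$.

*Claim.* Let $\mathcal A$ be a model of $T_5$, and let $X\subsetneq X'$ be finite sets of its elements. Then $T_5$ has a model with domain $X'$ in which $s$ is as in $\mathcal A|X'$, and each $R'$ agrees with $\mathcal A$ on tuples from $X$.

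By (a), the $s$-reduct of $\mathcal A|X'$ is a model of $U$. By (b), it has relations $R$ that satisfy $\chi$. Keep the old value of $R'(\bar x,z,w)$ when all arguments lie in $X$, and give it the value of $R(\bar x)$ otherwise. Choose $e\in X'\setminus X$. If $R(\bar x)$ holds, then $z=e$ witnesses $\exists z\forall w\,R'(\bar x,z,w)$. If $R(\bar x)$ fails, then $w=e$ refutes every $z$. This proves the claim.

*Step 3: covers.* Given $\varphi$, put $\psi_0=\varphi^\flat\wedge\bigwedge_t z\ne y_t$, with $z$ fresh. This formula is tight: apply the claim with $X$ the values of the $y_t$, and $X'$ the values of all the arranged variables.

Next list, up to isomorphism, the $T_5$-models $\mathcal B$ of $\varphi$ with at most $\ell(\varphi)$ elements. This is effective because there is a single axiom. Let $\psi_{\mathcal B}$ be the complete atomic diagram of $\mathcal B$ on fresh variables, together with equations that give the values of the variables of $\varphi$. It implies $\varphi$. It is also tight: if an arrangement adds no class, use $\mathcal B$ itself, and otherwise use the claim.

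A model of $\varphi$ either has an element that is not the value of a subterm, or is one of the $\mathcal B$. So $\psi_0\vee\bigvee_{\mathcal B}\psi_{\mathcal B}$ covers $\varphi$, and SW holds.

*Step 4: failure of GE.* If $p\in K$, then $\omega\notin\mathrm{Spec}(cyc_p)$ by (a). If $p\notin K$, then a $p$-cycle with any finite number of fixed points expands to a model of $\chi$ by (b). Setting $R'(\bar x,z,w):=R(\bar x)$ makes it a model of $T_5$. Hence $\omega\in\mathrm{Spec}(cyc_p)$. So $T_5$ is ample, and GE would decide $K$. ∎

**Proposition 1.** For every $k$, each row of Table 2 is exactly the set of properties that fail in some ample $k$-sorted theory. The last three rows require $k\ge2$.

*Proof.* We first check the theories as listed. All are ample. We use R1, R2 and Lemma 6 without further mention.

*$T_1$* has FA and SM and is closed under finite restrictions. It has GE by R5. The cube $Q(x)\wedge Q(y)\wedge Q(z)$ refutes CV.

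*$T_2$ and $T_3$* contain all finite structures. So they are transparent and have SW, and R3, R4, R5 and R13 give SM, CF, GE and CFS. A $p$-cycle with trees attached violates the sentence for $p$ and no other. Thus the sentence for $p$ follows from a set of these sentences only if it belongs to that set. By compactness $T_2$ lacks FA, although it has RA. The theory $T_3$ lacks RA because the primes outside $K$ are not c.e.

*$T_4$* has FA, is Horn, and is closed under finite restrictions. It has GE by R8. The formula $q$ refutes SI.

*$T_5$* has FA and SW and lacks GE. So it lacks CV, SM and SI, by R8, R5 and R3.

*$T_6$* is transparent, has FA and GE, and hence SF, and it is not smooth. By R3 it lacks SW.

*$T_7$* is Horn and has FA. Adding or deleting 2-cycles shows SI and SF. Its finite sizes are the even numbers, so it lacks GE and SM. By R3 it lacks SW.

*$T_8$, $T_9$ and $T_{10}$* have FA, and hence RA and CFS. They are smooth, by Löwenheim–Skolem for infinite models and by adjoining elements to finite semigroups. The first two have no finite models, so the constant $\{\omega\}$ witnesses CF. In $T_{10}$, the formula $(xy)z\neq x(yz)$ has only infinite models. So all three lack FM, and by R2 and R6 they lack all of $N$.

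The theories $T_8$ and $T_{10}$ are transparent. If $T_{10}$ had CF, we could decide whether a cube has a finite semigroup model, contradicting [G66]. Every semigroup extends to a model of $T_9$, so $T_9$ has the same satisfiable formulas as the Horn theory $as$. It is therefore convex, and it is undecidable by [P47].

*$T_{11},\dots,T_{14}$.* In each of these theories,
$$\mathrm{Spec}(\varphi)=\bigcup_{\mathcal B}\Big([\,|\mathcal B|,\omega]\cap\bigcap\{C_p:\mathcal B\text{ has a }p\text{-cycle}\}\Big).$$
Here $\mathcal B$ ranges over all interpretations with at most $\ell(\varphi)$ elements that satisfy $\varphi$, whether or not they satisfy the axioms. For $\subseteq$, restrict a model to the values of the subterms. For $\supseteq$, add fixed points to $\mathcal B$.

So every non-empty spectrum is $[m,\omega]$ with $m$ finite, which gives SM and SF. The satisfiable formulas are those of the Horn theory that forbids $p$-cycles when $C_p=\emptyset$. This gives CV. It also shows that $T_{12}$ and $T_{13}$ have DE, while $T_{11}$ and $T_{14}$ do not. The theories $T_{11}$, $T_{12}$ and $T_{13}$ have RA. Further:

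- $T_{11}$ is closed under finite restrictions, so it has SW. It lacks CFS by R7.
- $T_{12}$ has FW, with bound $\ell(\varphi)+1$. It lacks CFS, since $p\in\mathrm{Spec}(cyc_p)$ iff $p\notin K$.
- $T_{13}$ lacks FW, since a bound for $cyc_p$ would bound $t_p$ for $p\in K$. It lacks CFS by R7.
- $T_{14}$ has CFS, since a finite $n$ lies in $C_p$ iff $t_p\le n$. It lacks FW and RA by R7 and R10.

All four lack every property in $M$, by R13, R6 and R9. Then $T_{12}$ lacks SW by R4.

*$T_{15}$, $T_{16}$ and $T_{17}$.* Apply Lemma 8. The first two have FA and lack SF, so they lack SW and GE. Of these two, only $T_{15}$ has CF. The theory $T_{17}$ has SF, CFS and DE but lacks CF. So it lacks SW, GE, RA and FA, by R4, R6, R11 and R9.

To reach $k$ sorts, use Lemma 7. It applies to every theory except $T_9$. For $T_9$, give each additional sort its own unary function and its own copy of $\iota$. All sizes are then $\bar\omega$, and the sorts do not interact, so the verification above is unchanged. ∎

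*Remark.* The proviso in Lemma 7 is needed. The theory that asserts $\iota$ and forbids $p$-cycles for $p\in K$ has CF and is undecidable. After adding an unconstrained sort, CF would make it decidable, by Lemma 4(1) with $x=(\omega,1)$. So the theorem on adding a sort in [TZ24] also needs such a proviso.

### 6.3 Derived Theories

**Proposition 2.** Let $F$ be the complement of an admissible set. Then $F$ is a union of rows of Table 2, and the last three rows are not used if $k=1$.

*Proof.* We read the rules contrapositively. In particular, $\mathrm{FM}\in F$ gives $N\subseteq F$, and $\mathrm{CFS}\in F$ gives $M\subseteq F$. For each member of $F$, we name a row that contains it and is contained in $F$.

1. For CV, FA, RA, SI and FM, use $T_1$, $T_2$, $T_3$, $T_4$ and $T_8$, respectively.
2. For SM, R3 puts SI or SW in $F$. Use $T_4$ or $T_6$.
3. For SF, use $T_{15}$ if $k\ge2$. If $k=1$, R12 puts FM in $F$; use $T_8$.
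4. For CFS, R4 puts DE or SW in $F$. Use $T_{11}$ or $T_{12}$.
5. For DE, use $T_9$ if $\mathrm{FM}\in F$, and $T_{11}$ if $\mathrm{CFS}\in F$. Otherwise R7, R10 and R13 put FW, RA and CF in $F$; use $T_{14}$.
6. For FW, use $T_8$ if $\mathrm{FM}\in F$, and $T_{13}$ if $\mathrm{CFS}\in F$. Otherwise R7 puts DE in $F$; use $T_{14}$ as in case 5.
7. For CF, use case 4 if $\mathrm{CFS}\in F$, and otherwise $T_{10}$ if $\mathrm{FM}\in F$. If neither is in $F$ but DE or FW is, use $T_{14}$ as above. In the remaining case, R12 gives $k\ge2$, R4 puts SW in $F$, and R11 puts SF or RA in $F$. Use $T_{16}$ or $T_{17}$.
8. For SW, R5 puts SM, SF or CF in $F$. For SM use $T_6$, and for SF use case 3. For CF use $T_{12}$ if $\mathrm{CFS}\in F$, and case 7 otherwise. All these rows contain SW.
9. For GE, use case 3 or case 7 if SF or CF is in $F$. Otherwise R5 puts SM in $F$, and R2 and R13 keep DE out of $F$. If $\mathrm{SW}\in F$, use $T_7$. If not, R3 and R8 put SI and CV in $F$; use $T_5$. ∎

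Given an admissible set, apply Theorem 5 to a free theory together with the theories that Proposition 2 selects. This proves part 1 of Theorem 1. By Lemma 7, the same profiles occur over infinite signatures.

**The exceptional profiles.** Take nullary predicates $P_1,P_2,\dots$. Let $A$ be $K$ or its complement, and let $D$ be $\{1\}$, $\{2\}$ or $\{1,3\}$. The axioms say that:

- the size of $\sigma_1$ lies in $D$, and all other sorts are singletons;
- $P_n$ is false for $n\in A$;
- when $D=\{1,3\}$, every $P_n$ is false if $\sigma_1$ is a singleton.

The formula $P_n$ is unsatisfiable iff $n\in A$. So DE fails, and RA holds iff $A=K$.

For $D=\{j\}$, a constant function witnesses CF, and $\varphi\wedge d_{(j,1,\dots,1)}$ covers $\varphi$. Convexity holds exactly when $j=1$.

For $D=\{1,3\}$, we obtain CF by evaluating $\varphi$ in the unique model in which $\sigma_1$ is a singleton. Suppose that a tautology had a cover. The cover would hold in that model. It would then also hold in the model with three elements of sort $\sigma_1$, all $P_n$ false, and all variables of each sort equal. Lemma 2 would give a model with two elements of sort $\sigma_1$. So SW fails.

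These six theories violate R13 and have distinct profiles. By Theorem 3 they realize the six exceptional sets. This proves part 2.

**Counting.** The rules divide the admissible sets as follows, for $k\ge2$. The last two columns count the combinations of the original eight properties, and those among them that meet the last condition of Corollary 1.

| Case | Admissible sets | Old combinations | With FA |
|---|---|---|---|
| not FM | $16\cdot6=96$ | 12 | 12 |
| FM, not SF | $15\cdot6=90$ | 18 | 12 |
| SF, neither SW nor CF | $10\cdot6=60$ | 12 | 0 |
| SF and CF, not SW | 24 | 4 | 4 |
| SW, not CF | 8 | 4 | 0 |
| SW and CF | 15 | 4 | 4 |

The factor 6 counts the choices for SI, SM and CV. For $k=1$, R12 removes the second row and six admissible sets from the third. The totals are 293 and 197.

### 6.4 Empty Signatures

We first list the sets that the rules allow. With FA, rule E1 leaves two reduced profiles: $\alpha$, with all ten properties, and $\beta$, with all but SW.

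Without FA, both SW and GE fail. The reduced profile is then determined by a *level* and a *mode*. The level is **s** for SF, **f** for FM without SF, and **n** for the absence of FM. The modes are:

- 1: CF holds, and hence so do CFS and RA;
- 2 and 3: CFS holds and CF fails;
- 4 and 5: CFS fails and FW holds;
- 6 and 7: CFS and FW both fail.

RA holds in modes 2, 4 and 6, and fails in modes 3, 5 and 7. In modes 1–3, FW is equivalent to FM. Rule R11 excludes s2, and R2 excludes n4 and n5. So there are $2+18=20$ reduced profiles.

By R1 and E1 there are four choices for SI, SM and CV. The remaining rules give Table 3.

| Type | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| I: SM | $\alpha$, n1 | $\alpha$, f1, n1 | $\alpha$, f1, n1 |
| II: SI, not SM | $\beta$, s1, s4–s7, n1 | all but $\alpha$ | all but $\alpha$ |
| III: CV, not SI | $\alpha$ | $\alpha$, $\beta$, s1, s4–s7, n1 | all |
| IV: not CV | $\alpha$, $\beta$ | all but modes 2 and 3 | all |
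| Total | 12 | 45 | 62 |

*Table 3. The allowed profiles over empty signatures.*

We now give a closed set for every entry. All properties are read off from Lemma 5.

An infinite set of integers is *hyperimmune* if there is no computable $b$ such that the set meets every interval $[n,b(n)]$. There is a hyperimmune set $H$ with c.e. complement [P44]. Since $H$ has uncountably many infinite subsets, one of them, $H'$, has a complement that is not c.e. It is hyperimmune too. Let $E$ be the set of positive even numbers. Adjoin $\omega$ to each of
$$E,\qquad E\cup\{n\geq 1:n\notin K\},\qquad E\cup K,\qquad H,\qquad H',$$
and call the results $A_1,A_4,A_5,A_6,A_7$. Only $A_1$ is decidable. Exactly $A_1,A_4,A_6$ have c.e. complements, and exactly $A_6,A_7$ are hyperimmune.

**One sort.**

- For type I, take $\mathbb N_\omega$ and $\{\omega\}$.
- For type II, take $\mathbb N_\omega\setminus\{2\}$ for $\beta$, the set $A_e$ for level s and mode $e$, and $\{1,\omega\}$ for n1.
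- For type III, take $\{1\}$.
- For type IV, take $\{2\}$ and $\{1,3\}$.

By Lemma 7, a profile realized with $k$ sorts is also realized with more sorts.

**Two sorts.** For f1 of type I, take $(\mathbb N_\omega\times[2,\omega])\cup\{(\omega,1)\}$. For type III, take $C\times\{1\}$, with $C$ one-sorted of type I or II.

For types II and IV, let $Y$ be $[2,\omega]$ or $\{2\}$, respectively, and consider
$$A_e\times Y,\qquad (A_e\times Y)\cup\{(\omega,1)\},\qquad (A_e\times\{1\})\cup\{(\omega,\max Y)\}.$$
In the third family we use only $e=1,6,7$. None of these sets is clopen or upward closed, and each has greatest point $(\omega,\max Y)$. So the type is as required. Their levels are s, f and n, respectively.

In each family, CFS holds iff $A_e$ is decidable, and RA holds iff its complement is c.e. In the first two, FW holds iff $A_e$ is not hyperimmune. For $e=1$, minimal points are computed by rounding up to an even number. So the mode is $e$.

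Modes 2 and 3 of type II remain. Let $\Delta$ be the diagonal of $\mathbb N_\omega^2$, and let $A$ be $A_4$ or $A_5$. Consider the closed sets
$$A\times\{\omega\},\qquad \Delta\cup(A\times\{\omega\}),\qquad \Delta\cup\{(n,t):n\in K,\ n+t_n\le t\le\omega\}.$$
Each contains $\bar\omega$ and has a decidable set of finite points. Their levels are n, f and s.

The clopen set $\{x:x_1=n,\ x_2>n\}$ meets the first two iff $n\in A$, and meets the third iff $n\in K$. So CF fails, and therefore SM fails. The same observation refutes RA when $A=A_5$, and for the third set. When $A=A_4$, RA holds: take the evident axioms for the case $A=\mathbb N_\omega$, and exclude these clopen sets for $n\notin A$. This realizes n2, n3, f2, f3 and s3.

**Three or more sorts.** Types I and II are inherited from two sorts, where together they realize all twenty reduced profiles. For such a two-sorted $C$, the sets $C\times\{1\}$ and $C\times\{2\}$ have the same reduced profile as $C$, and have types III and IV.

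This completes the proof of Theorem 1. ∎

## 7 Conclusion and Future Work

**Q:** So finitely many axioms do rule out some of the strange behaviour.

**A:** They do. The finite model property then gives decidability and a witness, and stable finiteness gives computable minimal models. But notice that FA occurs in R1–R13 only through R9. Over finite non-empty signatures, whatever FA implies about the other twelve properties already follows from RA and CFS.

**Q:** And what have you left open?

**A:** We took the properties with respect to all sorts. For a proper subset of the sorts our proof of R9 breaks down, since the other sorts may be infinite. We also chose the non-empty signatures to suit the constructions. Which of these profiles occur over one prescribed signature, such as a single unary function, is a question that Theorem 1 does not answer.
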